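# The Price of Gross Outliers in High-dimensional Nonparametric Additive Models: Deleting Them Is Not Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust methods for sparse additive models, such as those built on the density power divergence, aim to give gross outliers zero weight. We show that this is suboptimal when many components are active and the chance of being an outlier depends on the covariates. For a known design, $q$ active components of smoothness $d$, and a conditional outlier rate of at most $\varepsilon$, we determine the sample size needed to select the components and to estimate each one to a given uniform accuracy. For selection it is
$$q\max_{k\ge0}\big(q\,\varepsilon^{2d+k+1}\big)^{k/\{2d(2d+k+1)\}}.$$
For procedures that ignore the outliers, $\varepsilon^{2d+k+1}$ is replaced by $\varepsilon^{k+1}$. Upper and lower bounds match up to logarithmic factors whenever $\varepsilon$ is polynomially small. Thus even perfectly recognizable outliers have a polynomial price, with infinitely many phase transitions. Deletion is free only up to $\varepsilon\approx q^{-1/2}$, whereas the optimal procedure tolerates $\varepsilon\approx q^{-1/(2d+2)}$. That procedure runs in polynomial time and repeatedly imputes the outlying responses from deliberately overfitted spline estimates.

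## 1 Introduction

An additive model writes a regression function of $p$ covariates as a sum of univariate functions:
$$Y=f(X)+e,\qquad f(x)=\mu+\sum_{j=1}^p g_j(x_j),\qquad x\in[0,1]^p. \tag{1}$$
For fixed $p$, each component can be estimated at the univariate rate [24]. For large $p$, one assumes that $S_*=\{j:g_j\ne0\}$ has at most $q$ elements. Without outliers, there is a developed theory of selection [11, 27], prediction [7, 20] and estimation of single components [9].

Chatla and Mandal [4] studied selection in (1) in the presence of outliers. They combine splines, a folded-concave penalty and the density power divergence (DPD) of [2], with sub-Weibull errors and fixed $q$. Their rationale comes from [8]: outliers far in the tails receive negligible weight. In parametric regression, divergence methods of this kind remain nearly unbiased when the outlier rate depends on the covariates [12, 13]. Recent minimax results [5, 16] concern unrestricted outliers, which cause bias because they cannot be recognized.

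This literature treats the removal of all outliers as the ideal outcome. We ask whether that outcome is as good as having clean data, and whether it is the best one available. When $q$ grows, both answers are negative. There are three contributions.

- We find the sample complexity of selection and of uniform component estimation under gross outliers, as a function of the sparsity, the accuracy and the outlier rate. Its exponent has infinitely many phases.
- We find the corresponding complexity for all procedures that discard the outliers. It is larger by a power of $q$ throughout the range $\varepsilon\asymp q^{-\beta}$, $0<\beta<1/2$. The covariates of the outliers are therefore needed, although they do not enter the likelihood for $f$.
- We attain both complexities with explicit algorithms.

The closest result for additive models is Corollary 3 of Wahl [27]. For an unknown design and no outliers, its sufficient conditions for selection include $n\gtrsim q^{1+1/(2d)}\log^4p$. We find that the exponent $1+1/(2d)$ is the limit of our phases as the outlier rate approaches a constant.

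Recognized outliers act as responses missing at random. In fixed dimension, complete-case analysis is then efficient for regression [17], while Robins and Ritov [21] showed that likelihood reasoning can fail in high dimension; see also [3]. Our algorithm combines classical iterative imputation [10] with ideas from higher-order influence functions [22], undersmoothed cross-fitting [18] and polynomial approximation of an inverse Gram matrix [14]. Lower bounds that perturb the regression function together with the propensity or the design appear in [1, 14, 23]. The additional ingredient here is a chain of hidden additive functions at different resolutions, analyzed by a coupling in the spirit of Dobrushin [6].

Section 2 describes the outlier model, Section 3 the algorithms, and Section 4 the results. Section 5 discusses their scope. All proofs are in the Supplementary Material.

## 2 Background

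### 2.1 Gross Outliers

Let $(X_i,R_i,Y_i)$, $i\le n$, be independent copies of $(X,R,Y)$, and put $\pi(x)=\mathbb P(R=1\mid X=x)$. If $R=1$, the observation is an inlier and follows (1). If $R=0$, the response has an arbitrary conditional law subject to $|Y-f(X)|\ge\Delta$. Only the pairs $(X_i,Y_i)$ are observed. Dependence of $\pi$ on $x$ is called heterogeneous contamination [12, 13]. We assume no smoothness or structure for $\pi$.

### 2.2 Density Power Divergence and Deletion Rules

Under a normal working model, observation $i$ enters the DPD loss of a candidate function $F$ through $\exp[-\nu\{Y_i-F(X_i)\}^2/(2\sigma^2)]$, where $\nu>0$. This term vanishes as $|Y_i|\to\infty$, and $X_i$ disappears from the loss with it.

**Definition.** A *deletion rule* is any procedure based on $(R_i,R_iX_i,R_iY_i)_{i\le n}$.

A deletion rule is told which observations are outliers and sees nothing else about them. Every estimator computed from the limiting DPD loss is a deletion rule, whatever its penalty. So is any method applied after perfect outlier removal.

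## 3 Methodology

The method uses $d,q,\varepsilon$, the quantities $h,\gamma,\alpha$ in the assumptions of Section 4, and a target accuracy $\rho\in(0,1]$. It has an imputation version and a deletion version. Put
$$L=\log p,\qquad J=\lceil2L\rceil,\qquad \tau_n=\sqrt q\,(q/n)^d,\qquad \bar\varepsilon=C_0\varepsilon,$$
where $C_0=C_0(d)\ge1$ is the constant in Lemma 2. Half of the sample is used for a pilot fit. The other half is split into $J^3(J+1)$ batches of size $n_b\asymp n/L^4$.

### 3.1 Spline Basis

Norms $\|\cdot\|$ and inner products of functions refer to Lebesgue measure. An additive function is written $F=F_0+\sum_jF_j(x_j)$, with $F_0$ constant and $\int F_j=0$.

For a power of two $M$, consider piecewise polynomials of degree $\lceil d\rceil-1$ on $M$ equal cells of $[0,1]$, with their orthonormal local Legendre basis. Let $H_M$ be the subspace with integral zero and $P_M$ the projection onto it. Let $\mathcal V(S,M)$ consist of the additive functions with $F_j\in H_M$ for $j\in S$ and $F_j=0$ for the other $j\ge1$. Write $\lceil x\rceil_2$ for the least power of two that is at least $x$.

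### 3.2 Penalized Pilot Fit

Set $m_0=\lceil n/(qL^5)\rceil_2$ and $\lambda=L\sqrt{m_0/n}$. On the pilot sample, minimize
$$\operatorname{ave}_i|Y_i-F(X_i)|+\lambda\sum_{j=0}^p\|F_j\| \tag{2}$$
over $F\in\mathcal V(\{1,\dots,p\},m_0)$, subject to $|F_0|\le1$ and to all Legendre coefficients being at most $m_0^{-1/2}$ in absolute value. The deletion version multiplies the $i$th loss by $R_i$.

Let $S_0$ index the fitted components of norm greater than $\gamma/2$. Let $\bar f$ be the fit with the other components removed. The imputation version uses
$$\mathbf 1\{|Y_i-\bar f(X_i)|\le\Delta_n/2\},\qquad \Delta_n=(1+\tau_n)L^{5d+2+1/\alpha}, \tag{3}$$
in place of $R_i$ from now on.

### 3.3 Estimation Algorithm

Fix a working set $S\supseteq S_0$, and define
$$m=\big\lceil(L^2/\rho)^{1/d}\big\rceil_2,\qquad M_t=\big\lceil\max\{m_0,(L^2\sqrt q\,\bar\varepsilon^{\,t}/\rho)^{1/d}\}\big\rceil_2\quad(1\le t\le J).$$
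Let $\Pi_t$ be the projection onto $\mathcal V(S,M_t)$ for $t\ge1$, and $\Pi_0$ the projection onto $\mathcal V(\{1,\dots,p\},m)$. On a batch, put
$$\widehat\Pi_t[Z]=\sum_\phi\Big\{\frac1{n_b}\sum_i\frac{Z_i\,\phi(X_i)}{h(X_i)}\Big\}\phi,$$
where $\phi$ runs over an orthonormal basis of the range of $\Pi_t$.

A *pass* starts from $u_{J+1}=0$. For $t=J,\dots,0$, it takes a fresh batch and applies one of the updates
$$\text{imputation:}\qquad u_t=\widehat\Pi_t\big[R\{Y-\bar f(X)\}+(1-R)\,u_{t+1}(X)\big], \tag{4}$$
$$\text{deletion:}\qquad u_t=\Pi_tu_{t+1}+\widehat\Pi_t\big[R\{Y-\bar f(X)-u_{t+1}(X)\}\big]. \tag{5}$$
It returns $\tilde g_j=P_m\bar f_j+u_{0,j}$ for all $j\le p$.

The intermediate fits may have far more coefficients than there are observations, and they need not be consistent. The two updates have the same conditional mean. Their variances differ, because (4) evaluates the noisy previous fit only at the outliers.

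### 3.4 Model Selection

Start from $S=S_0$ and perform $J$ rounds. In each round:

1. Run $J^2$ passes.
2. Define $\hat g_j$ by taking the median, over the passes, of each Legendre coefficient of $\tilde g_j$.
3. Set $\hat S=\{j:\|\hat g_j\|>\gamma/2\}$ and $S=S_0\cup\hat S$.

Return $\hat S$ and $\hat g_j$ from the last round. The computation consists of one second-order cone program and polynomially many averages.

## 4 Asymptotic results

We let $n\to\infty$ with $p\ge\max(n,q)$. The quantities $p,q,\varepsilon,\Delta,\rho$ may depend on $n$. The other constants below are fixed.

**(A1)** $|\mu|\le1$, $\int g_j=0$, and each $g_j$ has Hölder norm of order $d\ge1$ at most one.

**(A2)** $X$ has a known density $h$ on $[0,1]^p$, with $\kappa^{-1}\le h\le\kappa$.

**(A3)** $|S_*|\le q$, and $\|g_j\|\ge\gamma$ for $j\in S_*$. The constant $\gamma>0$ is sufficiently small in terms of $d$.

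**(A4)** Given $X$ and $R=1$, the error has mean zero and $\mathbb E\exp(|e/K_0|^\alpha)\le2$. Here $0<\alpha\le2$, and $K_0$ is large enough to admit $N(0,1)$.

**(A5)** $1-\pi(x)\le\varepsilon\le\varepsilon_0:=1/(16C_0)$ for all $x$, and $|Y-f(X)|\ge\Delta$ when $R=0$.

Let $\mathcal P$ be the class of these models for the given $h$. The smoothness, density bounds and tail condition are of the kind used in [4], but $q$ may grow. Taking $h$ known isolates the effect of the outliers. Independent uniform covariates are the main example.

We use two standard facts about the basis.

*Fact 1.* Under (A1), $\|g_j-P_Mg_j\|_\infty\le CM^{-d}$.

*Fact 2.* Each basis function is supported on one cell and bounded by $C\sqrt M$. The kernel $k_M(x,y)=\sum_\phi\phi(x)\phi(y)$ satisfies $\sup_x\int|k_M(x,y)|\,dy\le C$.

A parameter $\vartheta$ distinguishes the two problems:
$$\vartheta=\varepsilon\ \text{ for unrestricted procedures},\qquad\vartheta=1\ \text{ for deletion rules}.$$
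Put $Q=q^{1+1/(2d)}$, $\Theta_0=1$ and $\Theta_k=(\vartheta Q)^k\varepsilon^{k(k+1)/(2d)}$ for integers $k\ge1$. Define
$$N_k(\rho,\varepsilon,\vartheta)=\rho^{-1/d}\max\Big\{(\rho^{-2}\Theta_k)^{\frac1{k+1}},\ (Q^{2d}\Theta_k)^{\frac1{2d+k+1}}\Big\},\qquad N_*=\sup_{k\ge0}N_k. \tag{6}$$

**Theorem 1.** *Suppose $n\ge(\log p)^9N_*(\rho,C_0\varepsilon,\vartheta)$. If $\vartheta=\varepsilon$, use the imputation version and assume $\Delta\ge\Delta_n$. If $\vartheta=1$, use the deletion version. Then, uniformly over $\mathcal P$,*
$$\mathbb P\Big(\hat S=S_*\ \text{ and }\ \max_{j\le p}\|\hat g_j-g_j\|_\infty\le\rho\Big)\to1.$$

**Theorem 2.** *There is $c_0=c_0(d)>0$ and, for each integer $k_0\ge0$, a constant $A$ such that the following holds for every $\Delta$. If $\rho\le c_0$ and*
$$n(\log n)^A\le\max_{k\le k_0}N_k(\rho,\varepsilon,\vartheta), \tag{7}$$
*then*
$$\liminf_n\ \inf_{\hat g_1}\ \sup_{\mathcal P}\ \mathbb P(\|\hat g_1-g_1\|_\infty>\rho)\ge\tfrac12.$$
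*If (7) holds with $\rho=1$, then*
$$\liminf_n\ \inf_{\hat S}\ \sup_{\mathcal P}\ \mathbb P(\hat S\ne S_*)\ge\tfrac12.$$
*For $\vartheta=\varepsilon$, the infima are over all procedures, even those that are given $R_1,\dots,R_n$. For $\vartheta=1$, they are over all deletion rules.*

To interpret (6), put
$$D_t=Q\rho^{-1/d}\varepsilon^{t/d},\qquad \Psi_k(x)=\frac{\max(1,\tau_x^2)}{x\rho^{2+1/d}}\prod_{t=1}^k\frac{\vartheta D_t}{x}. \tag{8}$$
If $N_k>0$, substitution shows that $\Psi_k$ is strictly decreasing with $\Psi_k(N_k)=1$. An approximation error made $t$ steps before the end of a pass is damped by $\varepsilon^t$, so that step needs about $D_t$ basis functions. It multiplies the variance by $\vartheta D_t/n$. Theorem 2 says that no procedure avoids this trade-off.

The term $N_0=\rho^{-1/d}\max(\rho^{-2},q)$ is the complexity without outliers. For $x\ge N_0$, the $t$th factor in (8) is at most $(\sqrt q\,\varepsilon^t)^{1/d}$. Hence only boundedly many $k$ matter when $\varepsilon\le q^{-\beta}$ for a fixed $\beta>0$. The two theorems then match up to powers of $\log p$.

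At $\rho=1$ the second entry of the maximum in (6) dominates, and
$$N_k(1,\varepsilon,\vartheta)=q\,\big(q\,\vartheta^{2d}\varepsilon^{k+1}\big)^{k/\{2d(2d+k+1)\}}.$$
This gives the phase diagram for selection.

**Corollary 1.** *Let $q\to\infty$, $n=\lfloor q^a\rfloor$ and $\varepsilon=\varepsilon_0q^{-\beta}$, with $a>0$ and $\beta\ge0$. Suppose $\log p=n^{o(1)}$ and $\Delta\ge\Delta_n$. Define*
$$a_{\rm all}(\beta)=1+\sup_{k\ge0}\frac{k\{1-(2d+k+1)\beta\}}{2d(2d+k+1)},\qquad a_{\rm del}(\beta)=1+\sup_{k\ge0}\frac{k\{1-(k+1)\beta\}}{2d(2d+k+1)}.$$
*Uniformly consistent selection is possible if $a>a_{\rm all}(\beta)$ and impossible if $a<a_{\rm all}(\beta)$. The same holds for deletion rules with $a_{\rm del}$ in place of $a_{\rm all}$.*

Comparing consecutive terms locates the phases.

| | All procedures | Deletion rules |
|---|---|---|
| The clean exponent $1$ is retained if and only if | $\beta\ge\dfrac1{2d+2}$ | $\beta\ge\dfrac12$ |
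| Term $k$ overtakes term $k-1$ at $\beta=$ | $\dfrac{2d+1}{(2d+k)(2d+k+1)}$ | $\dfrac{2d+1}{k(4d+k+1)}$ |
| Exponent at $\beta=0$ | $1+\dfrac1{2d}$ | $1+\dfrac1{2d}$ |

Both sequences of breakpoints decrease strictly to zero, so every $k$ is optimal on an interval of $\beta$. Moreover, $a_{\rm del}(\beta)>a_{\rm all}(\beta)$ for all $0<\beta<1/2$. For example, with $d=3$, imputation retains the clean exponent up to an outlier rate of $q^{-1/8}$, while no deletion rule retains it beyond $q^{-1/2}$.

The separation also occurs when $q$ is small enough for $f$ to be estimated consistently. There $\tau_n\to0$, so $\Delta_n$ is only polylogarithmic. Solving $\Psi_k(n)=1$ for $\rho$ gives the following rates.

**Corollary 2.** *Let $q=\lfloor n^b\rfloor$ with $0<b<2d/(2d+1)$. Suppose $\varepsilon\le q^{-\beta}$ for some $\beta>0$, $\log p=O(\log n)$ and $\Delta\ge\Delta_n$. Up to logarithmic factors, the minimax rate in probability for $\max_j\|\hat g_j-g_j\|_\infty$ is*
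$$\max_{k\ge0}\Big\{n^{-d}(\tau_n\vartheta^d)^k\varepsilon^{k(k+1)/2}\Big\}^{1/(2d+k+1)}.$$

Up to logarithms, the univariate rate $n^{-d/(2d+1)}$ is therefore attainable exactly when $\tau_n\varepsilon^{d+1}\lesssim n^{-d/(2d+1)}$. A deletion rule needs the stronger condition $\tau_n\varepsilon\lesssim n^{-d/(2d+1)}$. The tail index $\alpha$ affects none of the exponents.

## 5 Summary and Conclusions

Removing covariate-dependent outliers leaves a slightly distorted design. The distortion couples each component to the unresolved parts of all the others. The covariates of the outliers are a direct sample of this distortion, whereas the inliers show it only as a small deficit. This is why imputation improves on every deletion rule.

The results assume a known design, a pointwise bound on the outlier rate and a fixed minimum signal. The bounds match in exponent only for $\log p=n^{o(1)}$, and the logarithmic factors have not been optimized. The sharp dependence on $p$ beyond this range remains open, as do the exact rates for components in $L_2$ loss.

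---

# Supplementary Material

Constants $c,C$ depend only on the fixed parameters, and $n$ is large. We write $|\cdot|$ for the Euclidean norm of a vector and $\|\cdot\|$ for the operator norm of a matrix.

## S1 Proof of Theorem 1

The hypothesis implies $n\ge qL^9$ and $\rho\ge n^{-1/2}$. Put $\sigma^2=1+qm_0^{-2d}$, so that
$$\sigma^2\le1+\min(q,\tau_n^2L^{10d}).$$

**Lemma 1.** *With probability tending to one, $\|f-\bar f\|\le C\sigma$ and $|S_0|\le Cq$. If $\Delta\ge\Delta_n$, then with probability tending to one (3) equals $R_i$ for every observation outside the pilot sample.*

*Proof.* We use convex localization, as in [26]. The function $f^\circ=\mu+\sum_jP_{m_0}g_j$ is feasible, and $\|f-f^\circ\|\le C\sigma$. For feasible $F$, put $v=F-f^\circ$ and $\|v\|_{2,1}=\sum_{j=0}^p\|v_j\|$.

Replacing $f^\circ$ by $F$ increases the loss of an inlier by at least $|v(X)|-2|Y-f^\circ(X)|$, and that of an outlier by at least $-|v(X)|$. The expected increase is thus at least $(1-2\varepsilon)\mathbb E|v(X)|-C\sigma$.

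The components of $v$ are bounded, so $\int v^4\le C(\|v\|^4+\|v\|^2)$. Hölder's inequality gives $\int|v|\ge\|v\|^3/(\int v^4)^{1/2}\ge c\|v\|$ when $\|v\|\ge1$. By (A2), the expected increase is therefore at least $c\|v\|-C\sigma$ for every feasible $F$.

The penalty increases by at least $\lambda\|v\|_{2,1}-2\lambda\sqrt{q+1}\,\|v\|$, and $\lambda\sqrt q\to0$.

The loss increment is a 1-Lipschitz function of $v(X)$ that vanishes at zero. By symmetrization and contraction [15, Theorem 4.12], the expected supremum of its centered empirical average is at most four times that of the Rademacher average of $v(X)$. Since $m_0L\le n$, Bernstein's inequality bounds the expected maximum Rademacher average over the $O(p^2)$ basis functions by $C\sqrt{L/n}$. Over $\lambda\|v\|_{2,1}\le C_1\sigma$, the expected supremum is therefore at most
$$C\,\frac{C_1\sigma}{\lambda}\sqrt{m_0L/n}=\frac{CC_1\sigma}{\sqrt L}.$$
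So the supremum is at most $\sigma$ with probability tending to one.

On this event, (2) exceeds its value at $f^\circ$ whenever $\|v\|+\lambda\|v\|_{2,1}=C_1\sigma$, provided $C_1$ is a large constant. By convexity, every minimizer $F$ satisfies $\|F-f\|\le C\sigma$.

If an active component is removed, then $\|g_j\|\le2\|g_j-F_j\|$. Hence $\|f-\bar f\|\le2\|f-F\|$. Also $|S_0|\le q+4\|f-F\|^2/\gamma^2\le Cq$.

Finally, $f-\bar f$ has bounded components. Bernstein's inequality under Lebesgue measure, together with (A2), gives $|(f-\bar f)(X)|\le C\sigma L$ with probability at least $1-n^{-2}$. By (A4), an inlier has $|e|\le CL^{1/\alpha}$ with the same probability. The sum of these bounds is less than $\Delta_n/2$, and a union bound finishes the proof. ∎

We condition on a pilot with the first two properties. By the last assertion, it suffices to analyze the algorithm with the true $R_i$.

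For a possibly random function $G$ on $[0,1]^p$, define
$$\|G\|_*^2=\sup_{j,\,x_j}\ \mathbb E\int G(x)^2\,dx_{-j}.$$
Then $\mathbb E\|G\|^2\le\|G\|_*^2$ and $\|(1-\pi)G\|_*\le\varepsilon\|G\|_*$. For additive $F$, the integral equals $\{F_0+F_j(x_j)\}^2+\sum_{j'\ne j}\|F_{j'}\|^2$, with $j'\ge1$. Hence
$$\|F\|_*^2\asymp\mathbb E\|F\|^2+\sup_{j,x}\mathbb EF_j(x)^2. \tag{S1}$$
In particular, $r=f-\bar f$ satisfies $\|r\|_*\le C\sigma$.

**Lemma 2.** *(i) There is $C_0=C_0(d)\ge1$ such that $\|\Pi G\|_*\le C_0\|G\|_*$ for every projection $\Pi$ onto a space $\mathcal V(S,M)$.*

*(ii) If $\phi$ and $F$ are additive and $\phi$ is deterministic, then $\mathbb E\int\phi^2F^2\le C\|\phi\|^2\|F\|_*^2$.*

*Proof.* For (i), let $\bar G_j=\int G\,dx_{-j}$. If $j\in S$, then
$$\int(\Pi G)^2dx_{-j}\le\Big\{\int k_M(x_j,y)\bar G_j(y)\,dy\Big\}^2+\|G\|^2.$$
By Cauchy–Schwarz and Fact 2, the expectation is at most $C\|G\|_*^2$. If $j\notin S$, the left side is at most $\|G\|^2$.

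For (ii), terms containing an intercept are immediate. Independence of the coordinates gives
$$\int\Big(\sum_{j\ge1}\phi_j\Big)^2\Big(\sum_{j\ge1}F_j\Big)^2\le\sum_{j\ge1}\int\phi_j^2F_j^2+3\|\phi\|^2\|F\|^2.$$
Take expectations and use (S1). ∎

**Lemma 3.** *Fix $S\supseteq S_0$ with $|S|\le Cq$, and put $E=\sum_{j\notin S}\|g_j\|^2$. In one pass, every Legendre coefficient of every $\tilde g_j$ has variance at most $C\rho^2/(mL^2)$. Moreover, $\mathbb E\tilde g_j=P_mg_j+\delta_j$ for an additive function $\delta$ satisfying*
$$\|\delta\|\le2\varepsilon\sqrt E+C\rho/L.$$
*If $E=0$, then also $\max_j\|\delta_j\|_\infty\le C\rho/L$.*

*Proof.* Both updates satisfy
$$u_t=\Pi_t\{r+(1-\pi)(u_{t+1}-r)\}+\xi_t, \tag{S2}$$
where $\xi_t$ has mean zero given the earlier steps.

*Bias.* Put $T_tG=\Pi_t\{(1-\pi)G\}$. Iterating (S2) gives $\mathbb Eu_0=\Pi_0r+\delta$, where
$$\delta=\sum_{t=1}^JT_0\cdots T_{t-1}(\Pi_t-I)r-T_0\cdots T_Jr.$$
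Each $T_t$ has norm at most $\varepsilon$ for $\|\cdot\|$, and at most $\bar\varepsilon$ for $\|\cdot\|_*$. Since $\bar f\in\mathcal V(S,M_t)$, Fact 1 gives
$$\|(\Pi_t-I)r\|\le C\sqrt q\,M_t^{-d}+\sqrt E.$$
If $E=0$, the same bound holds for $\|\cdot\|_*$. Now $\bar\varepsilon^{\,t}\sqrt q\,M_t^{-d}\le\rho/L^2$ and $\bar\varepsilon^{\,J}\sigma\le\rho/L$. Summing over $t$ proves both bounds on $\delta$.

*Variance.* Put $w_t=\sigma^2+\vartheta\|u_t\|_*^2$. The argument $Z$ of $\widehat\Pi_t$ in (4) or (5) satisfies
$$\mathbb E(Z^2\mid X,u_{t+1})\le C\{1+r(X)^2+\vartheta\,u_{t+1}(X)^2\}.$$
This is the only place where the two updates differ. By Lemma 2(ii), every deterministic $\phi\in L_2$ satisfies
$$\mathbb E\langle\phi,\xi_t\rangle^2\le C\|\Pi_t\phi\|^2\,w_{t+1}/n_b. \tag{S3}$$
Apply this to an orthonormal basis, and to the functions representing point evaluation of a component, which have squared norm $O(M_t)$. By (S1), $\|\xi_t\|_*^2\le CqM_tw_{t+1}/n_b$ for $t\ge1$.

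The first term of (S2) has $\|\cdot\|_*$-norm at most $C\sigma+\frac12\|u_{t+1}\|_*$. Consequently,
$$w_t\le C\sigma^2+\big(\tfrac12+C\vartheta qM_t/n_b\big)w_{t+1}.$$
Let $n'=n/L^9$ and $\bar D_t=Q\rho^{-1/d}\bar\varepsilon^{\,t/d}$. If $M_t=m_0$, the bracket is at most one. Otherwise $qM_t/n_b\le CL^6\bar D_t/n$. In both cases the bracket is at most $\max(1,\vartheta\bar D_t/n')$.

Since $\bar D_t$ is nonincreasing and $\sigma^2\le2\max(1,\tau_{n'}^2)$,
$$\max_{t\ge1}w_t\le CL\max(1,\tau_{n'}^2)\max_{k\ge0}\prod_{t=1}^k\frac{\vartheta\bar D_t}{n'}\le CLn'\rho^{2+1/d}.$$
The last inequality is the hypothesis of Theorem 1, expressed through (8).

Finally, $u_0-\mathbb Eu_0=\sum_{t=0}^JT_0\cdots T_{t-1}\xi_t$ is a sum of uncorrelated terms. For $\|\phi\|\le1$, (S3) gives
$$\operatorname{Var}\langle\phi,u_0\rangle\le C\sum_t\varepsilon^{2t}w_{t+1}/n_b\le C\rho^{2+1/d}L^{-4}.$$
As $m\le2L^2\rho^{-1/d}$, the claim follows. ∎

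*Proof of Theorem 1.* Consider one round, conditionally on the earlier rounds. By Lemma 3 and the inequalities of Chebyshev and Hoeffding, each median is within $C\rho/(L\sqrt m)$ of the corresponding mean, except with probability $2e^{-J^2/8}$. This permits a union bound over all coefficients and rounds. Facts 1 and 2 then give
$$\max_j\|\hat g_j-g_j-\delta_j\|_\infty\le C\rho/L\le\gamma/4. \tag{S4}$$

A missed active index has $\|\delta_j\|\ge\|g_j\|-3\gamma/4\ge\|g_j\|/4$. A selected inactive index has $\|\delta_j\|\ge\gamma/4$. Since $\|\delta\|\le\sqrt q$, the next working set has size at most $|S_0|+q+16q/\gamma^2$, so Lemma 3 applies to it with the same constants. Its omitted energy $E'$ satisfies
$$\sqrt{E'}\le4\|\delta\|\le\tfrac12\sqrt E+C/L.$$
Initially $E\le q$. After $J-1$ rounds, $\sqrt E<\gamma$, which forces $E=0$. In the last round, Lemma 3 and (S4) give $\max_j\|\hat g_j-g_j\|_\infty\le C\rho/L$. This implies both conclusions. ∎

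## S2 Proof of Theorem 2

Write $\ell=\log n$. Fix a smooth function $\varphi$ supported in $(0,1)$, with $\int\varphi=0$ and $\int\varphi^2=1$. A *field of resolution $M$* is the random additive function
$$W(x)=(q-1)^{-1/2}\sum_{j=2}^q\sum_{a=1}^M\xi_{ja}\,\varphi(Mx_j-a+1),$$
where the $\xi_{ja}$ are independent standard normal variables. If $q$ and $M$ are polynomially bounded in $n$, then with probability tending to one every component has Hölder norm at most
$$C\sqrt{\ell/q}\,M^d. \tag{S5}$$

**Lemma 4.** *Let $K$ be the conditional covariance matrix of a field at no more than $n_1\le n$ independent uniform points. Put $\Omega=n_1/M+\ell$. If $q\le n^2$ and $\Omega\ell=o(q)$, then $\|K-I\|\le C\sqrt{\Omega\ell/q}$ with probability tending to one.*

*Proof.* The matrix $K$ is the average of $q-1$ independent positive semidefinite matrices, one for each coordinate. Each has mean $I$ and norm at most $\|\varphi\|_\infty^2$ times the largest cell count in its coordinate. That count is at most $C\Omega$ except with probability $n^{-10}$.

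Replace a matrix by zero when this bound fails. Its mean changes by $O(n^{-9})$, and with probability tending to one no replacement occurs.

We use the matrix Chernoff inequality [25, Theorem 1.1]. For a sum of independent positive semidefinite matrices of dimension at most $n$ and norm at most $B$, let $\mu_{\min},\mu_{\max}$ be the extreme eigenvalues of its mean. For $0<x<1$, the events $\lambda_{\min}\le(1-x)\mu_{\min}$ and $\lambda_{\max}\ge(1+x)\mu_{\max}$ each have probability at most $n\exp\{-x^2\mu_{\min}/(3B)\}$. Take $B=C\Omega$ and $x=C'\sqrt{\Omega\ell/q}$. ∎

**Lemma 5.** *Let $B_1,\dots,B_k$ be positive semidefinite $n\times n$ matrices of norm at most $1/8$. Let $\Gamma_1,\dots,\Gamma_k$ be diagonal with entries in $(0,1]$. Let $\upsilon_{ti}\in C^2(\mathbb R^2)$ have all second partial derivatives bounded in absolute value by $(\Gamma_t)_{ii}^2$. For fixed $V_0\in\mathbb R^n$, consider the law of $(V_1,\dots,V_k)$ with density proportional to*
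$$\exp\Big\{-\sum_{t,i}\upsilon_{ti}(V_{t-1,i},V_{ti})\Big\}$$
*with respect to $\bigotimes_tN(0,B_t)$. The laws for two values $V_0,V_0'$ have a coupling such that, almost surely,*
$$|V_k-V_k'|\le2^k\,|\Gamma_1(V_0-V_0')|\ \|B_k\Gamma_k\|\prod_{t<k}\|\Gamma_tB_t\Gamma_{t+1}\|.$$

*Proof.* Write $V_t=B_t^{1/2}Z_t$. The Hessian in $(V_1,\dots,V_k)$ of the sum above has norm at most 4. The negative log density of $Z$ therefore has Hessian between $I/2$ and $3I/2$. Hence its Langevin diffusion converges in law to that density [19].

Run the two diffusions from the same point with the same Brownian motion, up to a finite time. Let $H_t$ be the difference of their $t$th blocks in the $V$ coordinates, and let $H_0=V_0-V_0'$. With suprema taken over time, set
$$y_t=\sup|\Gamma_tH_{t-1}|+\sup|\Gamma_tH_t|,\qquad y_{k+1}=0.$$
By the bound on second derivatives, the difference of either partial gradient of $\sum_i\upsilon_{ti}$ is $\Gamma_t$ times a vector of norm at most $y_t$. The Brownian terms cancel, so
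$$H_t(u)=-\int_0^ue^{-(u-u')}B_t\{\Gamma_tz_t(u')+\Gamma_{t+1}z_{t+1}'(u')\}\,du',\qquad|z_t|,|z_t'|\le y_t.$$
The second term is absent for $t=k$.

Put $a_t=\|\Gamma_tB_t\Gamma_{t+1}\|\le1/8$ for $t<k$, and $a_k=0$. It follows that
$$y_1\le|\Gamma_1H_0|+y_1/8+a_1y_2,\qquad y_t\le a_{t-1}y_{t-1}+y_t/4+a_ty_{t+1}\quad(t\ge2).$$
Backward induction gives $y_t\le2a_{t-1}y_{t-1}\le y_{t-1}$ for $t\ge2$, and then $y_1\le2|\Gamma_1H_0|$. Also $|H_k|\le\|B_k\Gamma_k\|y_k$. The stated bound thus holds at all times. Any weak limit point of the joint laws, as time tends to infinity, is the required coupling. ∎

*Proof of Theorem 2.* In Steps 1–4 the design is uniform and $(X_i,R_i,R_iY_i)_{i\le n}$ is observed. We construct two mixtures whose total variation distance tends to zero. Step 5 deduces the theorem. The symbols $\lesssim$ and $\gtrsim$ hide factors $C\ell^C$, with $C$ independent of $A$.

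*Step 1: Choice of resolutions.* If $q\ge n\ell^{A/2}$, replace $q$ by $\lceil n\ell^{A/2}\rceil$ and $A$ by $A/2$. This shrinks the model, and (7) then holds with $k=0$.

Put $n'=n\ell^A$, and let $k\le k_0$ be the least index with $n'\le N_k$. Passing to subsequences, we take $k$ to be constant. We have $q\le2n'$ and
$$\Psi_k(n')\ge1. \tag{S6}$$

Suppose $k\ge1$. Then $q\le n\ell^{A/2}$, $\Psi_0(n')<1$ and $\Psi_{k-1}(n')<1$. Therefore
$$\vartheta D_t>n'>\rho^{-1/d}\max(q,\rho^{-2})\qquad(t\le k).$$
Since $d\ge1$, this has three consequences:

- $\vartheta\varepsilon^{1/d}q^{1/(2d)}>1$, so $\vartheta\ge q^{-1/4}$ for both choices of $\vartheta$;
- $D_t/q\le q^{-1/2}n'$;
- $\rho^{-1/d}\le n'^{1/3}$, so $Q\ge n^{2/3}$ and $q\ge n^{4/9}$.

Define
$$m_t=\lfloor D_t/(q\ell^{2k+1})\rfloor,\qquad \eta_t=\ell\sqrt{n/(qm_t)}.$$
For large $A$,
$$1\le m_t\le\vartheta n/\ell,\qquad\eta_t^2\le2\ell^{2k+3}n/D_t\le\ell^{-4}. \tag{S7}$$

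*Step 2: The priors.* Put $\theta=2\rho$, $b=C_2\rho^{1/d}$ and $\psi(x)=\varphi(x/b)/\|\varphi\|_\infty$. Choose $C_2$ large and $c_0$ small, so that $b\le1$ and $\theta\psi$ has Hölder norm at most $1/4$. A sign $\omega=\pm1$ indexes the two priors. The errors are $N(0,1)$.

If $k=0$, take $\pi\equiv1$ and $f(x)=-\omega\theta\psi(x_1)$.

If $k\ge1$, let $W=(W_1,\dots,W_k)$ have independent entries, where $W_t$ is $(1-\eta_t)^{-1/2}$ times a field of resolution $m_t$. Put $\zeta=\varepsilon/\ell^2$. Let $\Sigma$ be the $k\times k$ tridiagonal matrix with diagonal entries 1 and adjacent entries $\zeta$. The cofactor formula and the Neumann series give
$$|(\Sigma^{-1})_{k1}|=\zeta^{k-1}/\det\Sigma\ge\zeta^{k-1},\qquad|(\Sigma^{-1})_{kt}|\le C\zeta^{k-t}.$$
Choose $\lambda$ with $\lambda\zeta(\Sigma^{-1})_{k1}=\theta$, so that $|\lambda|\le\theta\zeta^{-k}$.

Let $e_1,\dots,e_k$ be the coordinate vectors, let $\mathsf n_\Sigma$ be the $N(0,\Sigma)$ density, and put $\mathsf a(x)=\omega\zeta\psi(x_1)e_1$. Define
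$$f(x)=\lambda e_k^\top\Sigma^{-1}\{W(x)-\mathsf a(x)\},\qquad\Lambda(x)=\frac{\mathsf n_\Sigma\{W(x)-\mathsf a(x)\}}{\mathsf n_I\{W(x)\}}.$$
Let $\tilde\pi$ be $\Lambda$ clipped to $[e^{-\varepsilon/8},e^{\varepsilon/8}]$, and set $\pi=e^{-\vartheta/2}\tilde\pi$.

The function $f$ is additive, with first component $-\omega\theta\psi$. By (S5), with probability tending to one the other components have Hölder norms at most
$$C\sum_t\theta\zeta^{-t}\sqrt{\ell/q}\;m_t^d\le C\ell^{2k+1/2-(2k+1)d}=o(1).$$

For every $k\ge0$, if $\tau_{n'}>1$ we also add to $f$ an independent field of resolution $m_*=\lceil n\ell^2/q\rceil$, multiplied by $\sigma_*=\sqrt q\,m_*^{-d}/\ell$. Its components have Hölder norm $o(1)$ with probability tending to one. Here $q\ge n^{2/3}$, so Lemma 4 bounds its covariance at the design points below by $\sigma_*^2I/2$, again with probability tending to one.

Given the design, this field is thus a vector of independent $N(0,\sigma_*^2/2)$ variables plus an independent Gaussian vector whose law does not involve $\omega$. Omitting the latter can only increase total variation. Since $m_*\le3n'/q$, we may ignore the extra field and give the errors a variance
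$$\sigma_1^2\gtrsim\max(1,\tau_{n'}^2). \tag{S8}$$

Let $T=(\psi(X_{i1}))_{i\le n}$, so that $\mathbb E|T|^2\le nb$. For $k=0$, the distance between the mixtures is at most $o(1)+\theta\sqrt{nb}/\sigma_1$. This tends to zero by (S6) and (S8) when $A$ is large. From now on $k\ge1$.

*Step 3: Reduction to a chain.* By Lemma 4, with probability tending to one the covariance of $(W_t(X_i))_{i\le n}$ is $I+B_t$, where $0\preceq B_t\preceq4\eta_tI$. Condition on such a design, and write
$$W_t(X_i)=G_{ti}+V_{ti}.$$
Here the $G_{ti}$ are standard normal, $V_t\sim N(0,B_t)$, and all of these are independent. Put $V_0=\omega T$. By (S7), $\max_{t,i}|V_{ti}|\le1$ with probability tending to one.

Given $V$, the observations are independent. Consider one of them, with $v=(V_{1i},\dots,V_{ki})$ and $v_0=V_{0i}$. Completing the square gives
$$\mathsf n_I(w-v)\,\frac{\mathsf n_\Sigma(w-\mathsf a)}{\mathsf n_I(w)}=\exp\Big(\zeta\sum_{t=1}^kv_{t-1}v_t\Big)\,\mathsf n_\Sigma(w-\mathsf a-\Sigma v).$$
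Without clipping, the subdensity of $(R=1,Y=y)$ would therefore be
$$\exp\Big(-\frac\vartheta2+\zeta\sum_{t=1}^kv_{t-1}v_t\Big)\,\mathsf n_{s^2}(y-\lambda v_k),\qquad s^2=\sigma_1^2+\lambda^2(\Sigma^{-1})_{kk}. \tag{S9}$$

We have $|\log\Lambda|\le C\zeta(1+|W|^2)$, so clipping occurs only if $|W|^2>100\ell$. When $\max_t|v_t|\le1$, this event has conditional probability at most $n^{-10}$, and $\Lambda$ has a bounded conditional second moment. By Cauchy–Schwarz, (S9) is correct up to $O(n^{-5})$ in $L_1$.

Now define an enlarged experiment. Let $\chi$ be smooth and odd, equal to the identity on $[-1,1]$, and bounded together with its first two derivatives. Given $V$, observation $i$ goes through stages $t=1,\dots,k$ until its first failure. It passes stage $t$ if $U_{ti}\le e^{z_{ti}}$, where the $U_{ti}$ are independent uniform variables and
$$z_{ti}=-\frac\vartheta{2k}+\zeta\chi(V_{t-1,i})\chi(V_{ti})\in\Big[-\frac{3\vartheta}{4k},-\frac\vartheta{4k}\Big].$$
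Let $O_t$ be the set of observations that fail at stage $t$. Reveal the design, the disjoint sets $O_1,\dots,O_k$, and a vector $Y'\sim N(\lambda V_k,s^2I)$ drawn independently of the stages given $V$.

The observations that pass every stage have subdensity (S9) when $\max_{t,i}|V_{ti}|\le1$. Up to $o(1)$ in total variation, the original data are therefore a function of the revealed data.

*Step 4: The sign is undetectable.* Changing the signs of $V_0,\dots,V_k$ leaves every $z_{ti}$ unchanged. So the joint law of the design and $O_1,\dots,O_k$ does not depend on $\omega$. Given these, the law of $V$ has the form in Lemma 5, with
$$\upsilon_{ti}=\begin{cases}-z_{ti},&i\text{ passes stage }t,\\-\log(1-e^{z_{ti}}),&i\in O_t,\\0,&i\text{ failed earlier.}\end{cases}$$
For $z<0$, the first two derivatives of $-\log(1-e^z)$ are bounded by $1/|z|$ and $1/z^2$. Thus the second derivatives of $\upsilon_{ti}$ are $O(\zeta/\vartheta)$ on $O_t$ and $O(\zeta)$ elsewhere. We may take
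$$(\Gamma_t)_{ii}=\sqrt{\varepsilon/\vartheta}\quad(i\in O_t),\qquad(\Gamma_t)_{ii}=\sqrt\varepsilon\quad(i\notin O_t).$$

Every $O_t$ lies in $O=\{i:\max_tU_{ti}>1-3\vartheta/(4k)\}$. This set is independent of the design, and contains each index independently with probability at most $3\vartheta/4$. Hence
$$\mathbb E|\Gamma_1T|^2\le2\varepsilon nb,$$
and $|O|\le\vartheta n$ with probability tending to one.

Apply Lemma 4 to the points in $O$, using $m_t\le\vartheta n/\ell$. Because $O_t$ and $O_{t+1}$ are disjoint, the $O_t\times O_{t+1}$ block of $B_t$ has norm at most $2\sqrt\vartheta\,\eta_t$ with probability tending to one. On this event,
$$\|\Gamma_tB_t\Gamma_{t+1}\|\le\Big(\varepsilon+\frac{2\varepsilon}{\sqrt\vartheta}\Big)4\eta_t+\frac\varepsilon\vartheta\,2\sqrt\vartheta\,\eta_t\le\frac{14\varepsilon\eta_t}{\sqrt\vartheta},\qquad\|B_k\Gamma_k\|\le4\eta_k\sqrt{\frac\varepsilon\vartheta}.$$

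The total variation distance between $N(x,s^2I)$ and $N(x',s^2I)$ is at most $|x-x'|/s$. By Lemma 5, the distance between our two mixtures is at most
$$o(1)+C\,\frac{|\lambda|\sqrt{nb}}s\prod_{t=1}^k\frac{\varepsilon\eta_t}{\sqrt\vartheta}.$$
Use $|\lambda|\varepsilon^k\le2\rho\ell^{2k}$ together with (S6)–(S8). The square of the second term is
$$\lesssim\frac{n\rho^{2+1/d}}{\max(1,\tau_{n'}^2)}\prod_{t=1}^k\frac n{\vartheta D_t}=\frac{\ell^{-A(k+1)}}{\Psi_k(n')}\le\ell^{-A}.$$
For large $A$, the distance tends to zero.

*Step 5: Conclusion.* Increasing $A$ by one lets us apply Steps 1–4 with any fixed multiple of $n$ observations. Rejection sampling with probability $h(X)/\kappa$ then transfers the conclusion to the design $h$.

If $\vartheta=\varepsilon$ or $k=0$, the function $\pi$ already satisfies (A5). If $\vartheta=1$ and $k\ge1$, use instead
$$\pi=e^{-\varepsilon/2}\,\tilde\pi\Big/\!\int h\tilde\pi\ \in[1-\varepsilon,1].$$
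The $R_i$ are now independent Bernoulli$(e^{-\varepsilon/2})$ variables, whatever the parameters. Given them, the inliers are independent with covariate density proportional to $h\tilde\pi$.

The inliers of the experiment in Steps 1–4, after rejection sampling, have this same law. For a large fixed multiple of $n$, there are at least $n$ of them with probability tending to one, uniformly in the parameters. The data of a deletion rule can therefore be simulated from that experiment, and their two mixtures are also at distance $o(1)$.

Give every outlier the response $q+1+\Delta$. Fix a nonzero $g_*$ with integral zero and Hölder norm $1/2$, and take $c_0\le\|g_*\|/4$ and $\gamma\le\|g_*\|/2$. Adding a known function to $f$ under both priors does not change their distance. Add $g_*$ to components $2,\dots,q$.

- For estimation, add $g_*$ to the first component as well. Its two possible values $g_*\mp\theta\psi$ are $4\rho$ apart in the supremum norm.
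- For selection, take $\rho=c_0$, which is allowed because $N_k$ decreases in $\rho$, and add $\theta\psi$ to the first component. Its two possible values are $0$ and $2\theta\psi$. The latter has norm at least $\gamma$ if $\gamma$ is small in terms of $d$.

In each case, both priors give $\mathcal P$ probability $1-o(1)$, and a successful procedure identifies $\omega$. Since the mixtures are at distance $o(1)$, every test of $\omega$ has average error at least $1/2-o(1)$. This proves both assertions. ∎
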